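\documentclass[12pt]{iopart}
\usepackage{iopams}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title[Memory retrieval induced by white synaptic noise]
{Memory retrieval induced by white synaptic noise in an analog neural network with no retrieval phase at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the theory of Ichiki and Shiino, white noise on the Hebbian couplings of an analog neural network acts only through an effective temperature.
We ask whether such noise can make a network retrieve when no constant temperature can, and we prove that it can.
For any positive intensities of the additive and the synaptic noise, we construct a smooth even neuron potential, depending on these intensities, for which the Thouless-Anderson-Palmer (TAP) theory is paramagnetic at every temperature and every loading $\alpha\le 1$.
The network of $N$ neurons with synaptic noise nevertheless stores $\alpha_{0}N$ random patterns, where $\alpha_{0}>0$ is a small constant.
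With high probability it corrects a cue of prescribed positive overlap, whose errors are independent of the patterns, and it holds the result for a time exponential in $N$.
By contrast, we show that for every even potential the order parameter equations forbid retrieval once the synaptic noise intensity $\tilde{D}$ reaches $1$.
The mechanism is kinetic proofreading driven by a small spontaneous oscillation of the effective temperature.
\end{abstract}

\maketitle

\section{Introduction}
Associative memory is usually explained by the minima of a free energy \cite{AGS,Newman}.
A network whose couplings fluctuate in time has no free energy to begin with.
Ichiki and Shiino \cite{IS} observed that white synaptic noise of intensity $\tilde{D}$, together with additive noise of intensity $D$, enters a large analog network only through the temperature $D+\tilde{D}q$, where $q$ is the mean square activity.
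Taking $q$ to be constant, they recovered a Gibbs density.
From it they derived the TAP equation and the order parameter equations by the cavity method and the self-consistent signal-to-noise analysis \cite{SF}.
They raised the possibility that synaptic noise improves retrieval, but found for a quartic potential that it only lowers the capacity.

Their reduction suggests a sharper question.
{\it Can white synaptic noise give memory to a network that has none at any temperature?}
Within the TAP theory the answer is no by construction, since each solution with synaptic noise is a solution without it at another temperature.
The question is therefore a test of the effective temperature picture itself.

Three lines of earlier work are close to it.
In the first, heating produces order because the interacting states of a unit carry more entropy than the inactive ones \cite{SS}.
This is an equilibrium effect, and our formulation excludes it.

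In the second, the noise is of a special kind.
Noise whose amplitude depends on the state of the unit it acts on can order a lattice model \cite{VPT}.
Bounded internal noise improves recall, at unchanged capacity, in memories based on graph codes \cite{Karbasi}.
Closest to our question, Behera \etal \cite{Behera} found that temporally correlated noise raises the capacity of Hopfield networks above its equilibrium value at the same effective temperature.
In the model of \cite{IS}, however, the noise on a neuron is white and its amplitude does not depend on the state of that neuron.

In the third, Benoist \etal \cite{Benoist} encode patterns in transition rates, while the energy is independent of the patterns.
Their dynamics obeys detailed balance, and the retrieval is transient, with an estimated lifetime that does not grow with the size of the network.
We know of no earlier result in which white synaptic noise creates an extensive capacity, with exponentially long lifetimes, in a network that has no retrieval phase in equilibrium.

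We have two aims.
(i) We show that the order parameter equations of \cite{IS} forbid retrieval for $\tilde{D}\ge 1$, whatever the even potential.
(ii) We show that the network itself obeys no such universal bound, and we answer the question affirmatively for all $D,\tilde{D}>0$ by constructing a suitable potential.
The construction uses three known ideas.
Mean field feedback can sustain oscillations \cite{Scheutzow,DeMartino}, an oscillating temperature can drive a Brownian particle \cite{Reimann}, and a driven delay can amplify a small difference between two escape rates.
The last is the kinetic proofreading of Hopfield and Ninio \cite{Hopfield,Ninio}.

In section 2 we describe the model, state the results and define the potential.
Section 3 treats the TAP equation and the network at constant temperature.
In section 4 we reduce the network with synaptic noise to a master equation, which we analyze in section 5.
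In section 6 we control the interference of extensively many patterns and finish the proof.
The last section discusses the scope of the result.

\section{Model and effective temperature formalism}
Let $\xi_{i}^{\mu}$ ($i\le N$, $\mu\le p=\alpha N$) be independent uniform signs.
Put $J_{ij}=N^{-1}\sum_{\mu}\xi_{i}^{\mu}\xi_{j}^{\mu}$ for $i\neq j$ and $J_{ii}=0$.
In \cite{IS} each off-diagonal coupling is perturbed by an independent white noise of intensity $2\tilde{D}/N$.
The resulting process has the law of the solution of the Ito equation
\begin{equation}
\fl dx_{i}=\{-\phi'(x_{i})+(Jx)_{i}\}\,dt+\sqrt{2T_{i}}\,dB_{i},\qquad
T_{i}=D+\frac{\tilde{D}}{N}\sum_{j(\neq i)}x_{j}^{2},\label{sde}
\end{equation}
where the $B_{i}$ are independent Brownian motions and $\phi$ is the neuron potential.
We write
\[
q=\|x\|^{2}=\frac{1}{N}\sum_{i}x_{i}^{2},\qquad m^{\mu}=\frac{1}{N}\sum_{i}\xi_{i}^{\mu}x_{i},\qquad Q=J+\alpha I.
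\]
The matrix $Q$ is positive semidefinite, $\|Q\|$ is its operator norm, and $N^{-1}x\cdot Qx=\sum_{\mu}(m^{\mu})^{2}$.
The unnormalized Euclidean norm is denoted by $|\cdot|$.

Let $\phi$ be even.
Let $\langle\cdot\rangle_{h}$ be the average with weight $\exp\{-[\phi(x)-\Gamma x^{2}/2-hx]/T\}$, and let $F(h)=\langle x\rangle_{h}$.
The TAP equation of \cite{IS} for the local magnetizations is $v_{i}=F((Jv)_{i}-\Gamma v_{i})$.
With $z$ a centred Gaussian variable of variance $\sigma^{2}$, the order parameter equations are
\begin{equation}
\fl m=\E F(m+z),\quad U=\E F'(m+z),\quad
\sigma^{2}=\frac{\alpha\,\E F^{2}(m+z)}{(1-U)^{2}},\quad \Gamma=\frac{\alpha U}{1-U}.\label{op}
\end{equation}
They are closed by
\begin{equation}
T=D+\tilde{D}\hat{q},\qquad \hat{q}=TU+\E F^{2}(m+z)=\E\langle x^{2}\rangle_{m+z}.\label{close}
\end{equation}
A solution is understood to have $T>0$, $U\neq 1$ and finite averages.

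\medskip\noindent{\bf Proposition.}
{\it For every even potential and all $\alpha,D\ge 0$, equations (\ref{op}) and (\ref{close}) have no solution with $m\neq 0$ if $\tilde{D}\ge 1$.}

\medskip
To see this, take $m>0$ by symmetry.
The field tilts the law of $|x|$ by $\cosh(h|x|/T)$, so $\langle x^{2}\rangle_{h}$ is an increasing function of $|h|$.
Hence $\E\langle x^{2}\rangle_{s+z}\le\hat{q}$ for $0\le s\le m$.
Since $F$ is odd and $TF'(h)<\langle x^{2}\rangle_{h}$ for $h\neq 0$, we obtain
$Tm=T\int_{0}^{m}\E F'(s+z)\,ds<m\hat{q}$.
Thus $D+\tilde{D}\hat{q}<\hat{q}$, which proves the proposition.
In particular, the numerical threshold $\tilde{D}\sim 1.05$ reported in \cite{IS} is an overestimate.

Our main result is the following.

\medskip\noindent{\bf Theorem.}
{\it Let $D>0$, $\tilde{D}>0$ and $0<\varepsilon<1$, and put $\ell=\sqrt{D}/100$.
There are an even $C^{\infty}$ potential $\phi$, equal to $51x^{2}$ outside a bounded interval, and constants $\alpha_{0}\in(0,\varepsilon)$, $c_{0}>0$ and $t_{0}$ with the following properties.

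(i) For every $T>0$ and $0\le\alpha\le 1$, every solution of (\ref{op}) has $m=\sigma=0$.

(ii) Remove the synaptic noise and replace $D$ by any $T>0$.
Suppose that $\alpha\le 1$ and $\|Q\|\le 2$; the latter holds with probability at least $1-e^{-c_{0}N}$ if $\alpha\le\alpha_{0}$ and $N$ is large.
Then for every $x(0)\in\{\pm\ell\}^{N}$ and $t\ge 1$,
\begin{equation}
\frac{1}{t}\int_{1}^{1+t}\E\Big[\sum_{\mu=1}^{p}m^{\mu}(s)^{2}-3\alpha q(s)\Big]ds\le\frac{C_{T}}{\sqrt{t}},\label{forget}
\end{equation}
where $\E$ averages over the noise and $C_{T}$ depends only on $T$ and $\phi$.

(iii) Consider (\ref{sde}) with the given $D$ and $\tilde{D}$, with $N$ large and $1\le p\le\alpha_{0}N$.
Fix $\zeta\in\{\pm 1\}^{N}$ with $N^{-1}\sum_{i}\zeta_{i}\ge\varepsilon$, and start from the cue $x_{i}(0)=\ell\zeta_{i}\xi_{i}^{1}$.
With probability at least $1-e^{-c_{0}N}$ over the patterns and the noise,
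\begin{equation}
\|x(t)-\ell\xi^{1}\|\le\varepsilon\ell\qquad\mbox{for all } t_{0}\le t\le e^{c_{0}N}.\label{recall}
\end{equation}}

A state chosen independently of the patterns has $\sum_{\mu}(m^{\mu})^{2}=\alpha q$ on average, whereas a retrieval state has $(m^{1})^{2}$ close to $q$.
Thus (ii) says that at constant temperature the total squared overlap falls, in time average, to at most three times the chance level, on a time scale independent of $N$.
By a union bound, (iii) holds for all the patterns at once, with a smaller $c_{0}$.

We now define the potential.
The substitution $x\to\ell x$, $\phi(x)\to\ell^{2}\phi(x/\ell)$ multiplies temperatures by $\ell^{2}$ and leaves $\tilde{D}$ and the time unchanged.
We may therefore assume $D=10^{4}$ and $\ell=1$.
Let $K\ge 1$ be an absolute constant, to be fixed in section 5.
Let $n$ be a large number, chosen before $\alpha_{0}$ and $N$, and put
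\[
M=e^{n^{2}},\qquad \beta_{*}=(D+\tilde{D})^{-1},\qquad u=n^{2}(q-1)/2.
\]
Unless stated otherwise, the positive constants $C,c$ depend only on $\tilde{D}$ and $\varepsilon$, and $O(\cdot)$, $o(\cdot)$ refer to $n\to\infty$, uniformly in all other variables.
We write $O^{*}(X)$ for a quantity bounded in modulus by $e^{Cn}X$.
For $|u|\le 2$ the inverse of the instantaneous temperature $D+\tilde{D}q$ is
\begin{equation}
\beta=\beta_{*}-2\tilde{D}\beta_{*}^{2}n^{-2}u+O(n^{-4}).\label{beta}
\end{equation}

The potential has eight narrow wells separated by seven narrow barriers.
To the centre $\gamma$ of each we attach a function $\omega_{\gamma}(u)$:
\begin{center}
\begin{tabular}{lll|ll}
\hline
well & centre $a$ & $\omega_{a}(u)$ & barrier centre $b$ & $\omega_{b}(u)$\\
\hline
$0^{\pm}$ & $\pm 1/2$ & $n^{-1}e^{-Kn(u+3)}$ & $0$ & $ne^{10Kn}$\\
$1^{\pm}$ & $\pm(1-n^{-2})$ & $e^{-12u}$ & $\pm 3/4$ & $e^{Kn(u+3)}$\\
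$2^{\pm}$ & $\pm 1$ & $1$ & $\pm(1-n^{-2}/2)$ & $1/4$\\
$3^{\pm}$ & $\pm(1+n^{-2})$ & $e^{-12u}$ & $\pm(1+n^{-2}/2)$ & $1$\\
\hline
\end{tabular}
\end{center}
Define $Z_{\gamma}$ and $\nu_{\gamma}$ by $Me^{-2Knu}\omega_{\gamma}(u)=Z_{\gamma}e^{-\nu_{\gamma}u}$.
Then $Z_{\gamma}=Me^{O(n)}$ and $Kn\le\nu_{\gamma}\le 3Kn$.
The heights and widths are
\[
E_{\gamma}=n^{2}\nu_{\gamma}/(2\tilde{D}\beta_{*}^{2}),\qquad w_{\gamma}=Z_{\gamma}e^{-\beta_{*}E_{\gamma}}.
\]
Both $E_{\gamma}$ and $\log(1/w_{\gamma})$ are of order $n^{3}$, so the intervals $I_{\gamma}$ of centre $\gamma$ and length $w_{\gamma}$ are disjoint.

We use three smooth even profiles.
The profile $\chi$ is nonincreasing in $|x|$, equals $1$ for $|x|\le(1-1/n)/2$ and vanishes for $|x|\ge 1/2$.
The profile $\bar{\chi}$ equals $1-x^{2}$ for $|x|\le 1/2$ and satisfies $0\le\bar{\chi}\le(1-x^{2})_{+}$.
The profile $\phi_{\infty}$ is nondecreasing in $|x|$, vanishes for $|x|\le 2$ and equals $51x^{2}$ for $|x|\ge 3$.
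The last two do not depend on $n$.
With $\bar{E}=10\max_{\gamma}E_{\gamma}$ and $\bar{w}=e^{-2\beta_{*}\bar{E}}$, we set
\begin{equation}
\fl \phi(x)=\phi_{\infty}(x)-\sum_{a}E_{a}\chi\Big(\frac{x-a}{w_{a}}\Big)+\sum_{b}E_{b}\chi\Big(\frac{x-b}{w_{b}}\Big)-\bar{E}\bar{\chi}\Big(\frac{x}{\bar{w}}\Big).\label{pot}
\end{equation}
We call the last term the crevice.
It occupies a negligible part of the flat top of the central barrier.
Like the inactive state of \cite{SS}, it has low energy and low entropy, and its only purpose is to silence the network at low temperature.
The total variation of $\phi$ on $[-3,3]$ is $O(n^{3})$.
By (\ref{beta}), for $|u|\le 2$,
\begin{equation}
\int_{I_{\gamma}}e^{\mp\beta\phi}\,dx=(1+o(1))\,Me^{-2Knu}\omega_{\gamma}(u),\label{weights}
\end{equation}
with the upper sign for a well and the lower sign for a barrier.

\section{TAP equation and the network at constant temperature}
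Parts (i) and (ii) of the theorem follow from one property of the transfer function:
\begin{equation}
0\le F(h)/h\le 1/4\qquad(T>0,\ |\Gamma|\le 1,\ h\neq 0).\label{gain}
\end{equation}
Since $F(h)=\langle|x|\tanh(h|x|/T)\rangle_{h}$, we have $0\le F(h)/h\le\langle x^{2}\rangle_{h}/T$ and also $F(h)^{2}\le\langle x^{2}\rangle_{h}$.
It therefore suffices to prove $\langle x^{2}\rangle_{h}\le\varrho^{2}/16$, where $\varrho=\max(|h|,\sqrt{T})$.
Put $\Phi=\phi-\Gamma x^{2}/2-hx$.

Suppose first that $\varrho\ge 30$.
For $|x|\ge\varrho/10$ we have $\mathrm{sgn}(x)\Phi'(x)\ge 91|x|$.
With $f(x)=\mathrm{sgn}(x)(|x|-\varrho/10)_{+}$, integration by parts gives
$91\langle f^{2}\rangle_{h}\le\langle f\Phi'\rangle_{h}=T\langle f'\rangle_{h}\le\varrho^{2}$.
Hence $\langle x^{2}\rangle_{h}^{1/2}\le\varrho/10+\varrho/9<\varrho/4$.

Suppose next that $\varrho<30$, so that $T<900$ and $\beta_{*}<1/(10T)$.
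Put $\Lambda=\bar{E}/\bar{w}^{2}$ and $\Phi_{0}=\phi(0)+(\Lambda-\Gamma/2)x^{2}-hx$.
Then $\Phi\ge\Phi_{0}$ for $|x|\le\bar{w}$, with equality for $|x|\le\bar{w}/2$.
The Gaussian law with weight $e^{-\Phi_{0}/T}$ has second moment at most $\varrho^{2}/\Lambda=o(\bar{w}^{2})$.
Consequently
\[
\int e^{-\Phi/T}dx\ge\frac{1}{2}\int e^{-\Phi_{0}/T}dx\ge\frac{1}{2}\sqrt{T/\Lambda}\;e^{0.9\bar{E}/T},
\]
and the region $|x|\le\bar{w}$ contributes at most $2\varrho^{2}/\Lambda$ to $\langle x^{2}\rangle_{h}$.
Outside this region $\Phi\ge x^{2}-C-0.1\bar{E}$.
Since $\sqrt{\Lambda}\le\bar{E}^{1/2}e^{0.2\bar{E}/T}$, the outside contributes at most $2T\bar{E}^{1/2}e^{(C-0.6\bar{E})/T}$.
Both contributions are $o(\varrho^{2})$, and (\ref{gain}) follows.

We turn to (i).
Consider a solution of (\ref{op}), with $m\ge 0$ by symmetry.
If $\sigma=0<\alpha$, then $m=F(m)=0$ and there is nothing to prove.
If $\alpha=0$, then $\Gamma=0$.
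If $\sigma>0$, Gaussian integration by parts gives $\sigma^{2}U=\E[zF(m+z)]$.
The Cauchy-Schwarz inequality then gives $\sigma^{2}U^{2}\le\E F^{2}(m+z)$, that is, $\Gamma^{2}\le\alpha\le 1$.
In the last two cases (\ref{gain}) applies, so $h/4-F(h)$ is odd and nonnegative for $h>0$.
Its average at $h=m+z$ is nonnegative, which gives $m\le m/4$ and hence $m=0$.
If now $\sigma>0$, then $0\le U\le 1/4$ and $\sigma^{2}\le\alpha\sigma^{2}/9$, which is impossible.
This proves (i).
Likewise, if $\|J\|\le 2$ and $|\Gamma|\le 1$, the TAP equation gives $\|v\|\le 3\|v\|/4$ and has only the zero solution.

For (ii), we let constants depend on $T$ and $\phi$.
Let $P_{s}$ be the law of $x(s)$, and let $P_{\infty}$ be the Gibbs measure of the energy $\sum_{i}\phi(x_{i})-x\cdot Jx/2$.
Since $\|J\|\le 2$ and $x\phi'(x)\ge 100x^{2}-C$, the mean of $q$ is at most $C$ under all these laws.
The drift is Lipschitz uniformly in $N$.
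Adding $(1-s)(x'-x)$ to a path started at $x$ moves its starting point to $x'$, keeps its position at $s=1$, and requires an extra drift of size at most $C|x-x'|$.
By Girsanov's theorem, the laws at time $1$ from $x$ and from $x'$ have relative entropy at most $C|x-x'|^{2}$.
Averaging $x'$ over $P_{\infty}$ and using convexity, we bound the entropy of $P_{1}$ relative to $P_{\infty}$ by $CN$.
The entropy dissipation identity then yields
\begin{equation}
\int_{1}^{\infty}\mathcal{I}(s)\,ds\le CN,\qquad \mathcal{I}(s)=\int\Big|\nabla\log\frac{dP_{s}}{dP_{\infty}}\Big|^{2}dP_{s}.\label{fisher}
\end{equation}

Under $P_{\infty}$, the conditional law of $x_{i}$ is $\langle\cdot\rangle_{h_{i}}$ with $\Gamma=0$, where $h_{i}=(Jx)_{i}$ does not involve $x_{i}$.
Its potential is a bounded perturbation of a quadratic, uniformly in $h_{i}$.
It therefore satisfies a logarithmic Sobolev inequality with a uniform constant \cite{HS}.
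By \cite{OV}, the squared Wasserstein distance from it to any other law, and hence the squared difference of the means, is at most $C$ times the relative Fisher information.
Applying this to the conditional laws of $P_{s}$ gives
\[
\sum_{i}\E\big|\E(x_{i}\mid x_{j},\,j\neq i)-F(h_{i})\big|^{2}\le C\mathcal{I}(s).
\]
Together with (\ref{gain}), this implies
\[
\E\Big[\sum_{\mu}(m^{\mu})^{2}-\alpha q\Big]=\frac{1}{N}\sum_{i}\E[h_{i}x_{i}]\le\frac{1}{4}\E\|Jx\|^{2}+C\sqrt{\mathcal{I}(s)/N}.
\]
We insert $\|Jx\|^{2}\le 2\sum_{\mu}(m^{\mu})^{2}+\alpha^{2}q$, integrate over $s$ and use (\ref{fisher}).
The result is (\ref{forget}).
The probability of $\|Q\|\le 2$ is estimated in section 6.

\section{Reduction to a master equation}
Having excluded retrieval at constant temperature, we restore the synaptic noise.
From now on $T=D+\tilde{D}q$, $\beta=1/T$ and $m=m^{1}$ are functions of time.
Put $y_{i}=\xi_{i}^{1}x_{i}$ and $g_{i}=\xi_{i}^{1}(Jx)_{i}$.
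Since $\phi$ is even, $y_{i}$ has drift $g_{i}-\phi'(y_{i})$.
Let $\tilde{g}_{i}$ be the point of $[m-n^{-1/5},m+n^{-1/5}]$ nearest to $g_{i}$.
For a test function $f$, define
\begin{eqnarray}
[f]=\frac{1}{N}\sum_{i}f(y_{i}),\qquad \mathcal{L}_{i}f=Tf''+(\tilde{g}_{i}-\phi')f',\nonumber\\
\mathcal{E}_{f}(s,t)=[f]_{t}-[f]_{s}-\int_{s}^{t}\frac{1}{N}\sum_{i}\mathcal{L}_{i}f(y_{i})\,dt'.\nonumber
\end{eqnarray}
We shall construct a finite family $\mathcal{F}$ of $C^{1}$ functions, independent of $N$.
Each has a bounded, piecewise continuous second derivative and satisfies
\begin{equation}
|f'(y)|\le e^{Cn^{3}}(1+|y|).\label{fbound}
\end{equation}
We call a path {\it regular} on $[0,t^{*}]$ if $y(0)=\zeta$, if $|u|\le 2$ on this interval, and if
\begin{equation}
|\mathcal{E}_{f}(s,t)|\le e^{-n^{3}}(1+t-s)\qquad(f\in\mathcal{F},\ 0\le s\le t\le t^{*}).\label{regular}
\end{equation}
This section and the next are deterministic.
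They concern a regular path, all times lie in $[0,t^{*}]$, and no estimate depends on $t^{*}$ or $N$.

The barrier centres divide the line into eight basins, which we take to be closed on the right.
Let $p_{a}$ be the fraction of the $y_{i}$ in the basin of the well $a$.
Introduce the slow time $\tau$ by
\begin{equation}
d\tau/dt=TM^{-2}e^{4Knu}=M^{-2}e^{O(n)},\qquad \tau(0)=0.\label{slow}
\end{equation}
We shall show that the $p_{a}$ follow a master equation in the time $\tau$.
The rates are those of Kramers, and we derive them from solutions of Poisson equations, in the spirit of \cite{ET}.

\medskip\noindent{\it Localization in the wells.}
The fifteen centres divide the line into sixteen intervals, each with one well centre $a$ as an endpoint.
On such an interval let $r$ be the distance from $a$, let $\rho\in[n^{-2}/2,\infty]$ be its length, and put $w=w_{a}/2$.
Choose $C_{1}$ so that $|\beta-\beta_{*}|\le C_{1}n^{-2}$ for $|u|\le 2$, and define
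\[
\Theta(0)=\beta_{*}\phi(a),\qquad \partial_{r}\Theta=\beta_{*}\partial_{r}\phi-C_{1}n^{-2}|\partial_{r}\phi|-1.
\]
Then $\Theta=\beta_{*}\phi+O(n)$ where $|y|\le 3$.
Beyond that, $\partial_{r}\Theta$ is affine with bounded coefficients and slope at least $c$.
Define $V$ by $V(0)=0$ and
\[
\partial_{r}V(r)=e^{\Theta(r)}\int_{r}^{\rho}e^{-\Theta(s)}R(s)\,ds,
\]
where $R(s)=1+s^{2}$ for $s>w$ and $R(s)=-\lambda$ for $s\le w$.
The constant $\lambda>0$ is chosen so that $\partial_{r}V(0)=0$, and then $\partial_{r}V\ge 0$.

We have $\int_{0}^{w}e^{-\Theta}=Me^{O(n)}$, and the crevice satisfies $\bar{w}e^{\beta_{*}\bar{E}}\le 1$.
Hence $\lambda=O^{*}(M^{-1})$.
Outside the crevice $\phi$ is nondecreasing in $r$, so the same bound on the crevice gives $\partial_{r}V\le e^{Cn}(1+r)$.
For $w<r<\rho/2$ we also have $\partial_{r}V\ge e^{-Cn}(1+r)$.
On a bounded interval this holds because $\phi=0$ for $w\le r\le 3\rho/4$.
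On an unbounded one both bounds are Gaussian tail estimates.
Finally, $\beta|\tilde{g}_{i}|\le 1$ implies
\[
\mathcal{L}_{i}V\le T(\partial_{r}^{2}V-\partial_{r}\Theta\,\partial_{r}V)=-TR.
\]

On each bounded interval we divide $V$ by $V(\rho)=e^{O(n)}$.
The pieces then join to a $C^{1}$ function $V$ on the line, which we put in $\mathcal{F}$.
Its second derivative is bounded, since for $|y|\ge 3$ the first derivative is an affine function plus a multiple of a Gaussian Mills ratio.
Let $r(y)$ be the distance from $y$ to the well centre of its basin, and let $\Omega$ be the complement of the eight wells $I_{a}$.
We have obtained
\begin{eqnarray}
e^{-Cn}(r+r^{2})-M^{-1}\le V\le e^{Cn}(r+r^{2}),\nonumber\\
\mathcal{L}_{i}V\le-e^{-Cn}(V+1_{\Omega})+e^{Cn}M^{-1}.\nonumber
\end{eqnarray}
Initially $[V]=0$.
Above a level of size $O^{*}(M^{-1})$, the negative term outweighs both the source and the error rate in (\ref{regular}).
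Applying (\ref{regular}) from the last visit of $[V]$ to this level gives $[V]=O^{*}(M^{-1})$ at all times.
It follows that
\begin{equation}
[r+r^{2}]=O^{*}(M^{-1}),\qquad \int_{s}^{t}[1_{\Omega}]\,dt'=O^{*}(M^{-1})(1+t-s).\label{local}
\end{equation}
In particular
\begin{equation}
m=\sum_{a}ap_{a}+O^{*}(M^{-1}),\qquad q=\sum_{a}a^{2}p_{a}+O^{*}(M^{-1}).\label{moments}
\end{equation}

\medskip\noindent{\it Flux across a barrier.}
Let $a<a'$ be neighbouring wells with the barrier $b$ between them.
Let $(\beta_{0},m_{0})$ be a point of the grid of mesh $n^{-4}$ in $[0,1]\times[-2,2]$, and put
\[
\Theta_{\pm}(y)=\beta_{0}\{\phi(y)-m_{0}y\}\mp\int_{0}^{y}(n^{-4}|\phi'|+n^{-1/5})\,dy'.
\]
For either choice $\Theta=\Theta_{\pm}$, define
\begin{eqnarray}
Y_{a}=\int_{I_{a}}e^{-\Theta},\qquad G(y)=\int_{-\infty}^{y}e^{-\Theta}\Big(\frac{1_{I_{a}}}{Y_{a}}-\frac{1_{I_{a'}}}{Y_{a'}}\Big),\nonumber\\
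Y_{b}=\int e^{\Theta}G,\qquad \psi_{\pm}(y)=\frac{1}{Y_{b}}\int_{-\infty}^{y}e^{\Theta}G.\nonumber
\end{eqnarray}
The function $G$ lies in $[0,1]$, equals $1$ between the two wells and vanishes beyond them.
Thus $\psi_{\pm}$ increases from $0$ to $1$ and satisfies (\ref{fbound}).
These functions complete the family $\mathcal{F}$.
They solve
\begin{equation}
\psi''-\Theta'\psi'=\frac{1_{I_{a}}}{Y_{a}Y_{b}}-\frac{1_{I_{a'}}}{Y_{a'}Y_{b}}.\label{poisson}
\end{equation}

Suppose that $|\beta-\beta_{0}|\le n^{-4}$ and $|m-m_{0}|\le n^{-4}$.
Then $-\Theta_{-}'\le\beta(\tilde{g}_{i}-\phi')\le-\Theta_{+}'$.
Hence $T$ times the right-hand side of (\ref{poisson}) is an upper bound for $\mathcal{L}_{i}\psi_{+}$ when $\Theta=\Theta_{+}$, and a lower bound for $\mathcal{L}_{i}\psi_{-}$ when $\Theta=\Theta_{-}$.
Moreover $\Theta_{\pm}=\beta\phi-\beta_{*}my+o(1)$ on $[-2,2]$, and $Y_{b}=\int_{I_{b}}e^{\Theta}+O(1)$.
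By (\ref{weights}) and (\ref{slow}), the coefficient $T/(Y_{a}Y_{b})$ becomes, in slow time,
\begin{equation}
k_{aa'}=(1+o(1))\frac{e^{\beta_{*}m(b-a)}}{\omega_{a}(u)\,\omega_{b}(u)}.\label{rates}
\end{equation}
The same formula holds with $a$ and $a'$ exchanged.
We write $k^{\pm}$ for the rates that come from $\Theta_{\pm}$.
All of them are at most $Cn$.

Let $\Pi_{b}$ be the total mass of the basins to the right of $b$.
Since $|\psi_{\pm}-1_{y>b}|\le O^{*}(M^{-1})+4n^{2}r$, equation (\ref{local}) gives $[\psi_{\pm}]=\Pi_{b}+O^{*}(M^{-1})$.
It also allows us to replace $[1_{I_{a}}]$ by $p_{a}$ in time integrals.
Consider a slow time interval of length at most $1$ on which $(\beta,m)$ stays within $n^{-4}$ of $(\beta_{0},m_{0})$.
By (\ref{regular}), the increment of $\Pi_{b}$ satisfies, up to errors $O^{*}(M^{-1})$,
\begin{equation}
\int(k^{-}_{aa'}p_{a}-k^{-}_{a'a}p_{a'})\,d\tau\le\Delta\Pi_{b}\le\int(k^{+}_{aa'}p_{a}-k^{+}_{a'a}p_{a'})\,d\tau.\label{flux}
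\end{equation}

Cut the slow time axis into pieces of length $M^{-1/2}$, and on each piece use the grid point nearest to the initial value of $(\beta,m)$.
Until $\beta$ or $m$ has moved by $n^{-4}/2$, inequality (\ref{flux}) shows that the $p_{a}$ move by $O^{*}(M^{-1/2})$.
By (\ref{moments}), so do $\beta$ and $m$.
As these two are continuous, they cannot move by $n^{-4}/2$, and (\ref{flux}) holds throughout the piece.
For each piece and barrier, some convex combination $k$ of $k^{-}$ and $k^{+}$ turns (\ref{flux}) into an equality up to $O^{*}(M^{-1})$.
These rates still satisfy (\ref{rates}).

Fix $L$ independently of $n$.
Let $\hat{p}$ solve the master equation of the eight-state chain with the rates $k$, starting from $\hat{p}_{a}(\tau_{1})=p_{a}(\tau_{1})$ at an arbitrary time $\tau_{1}$.
Summing over the pieces and applying Gronwall's inequality, we arrive at
\begin{equation}
p_{a}(\tau)=\hat{p}_{a}(\tau)+O^{*}(M^{-1/2})\qquad(\tau_{1}\le\tau\le\tau_{1}+L).\label{shadow}
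\end{equation}
Below, a hat denotes a quantity computed from $\hat{p}$.
The rates are always evaluated along the true path.

\section{Temperature oscillation and retrieval process}
We have reduced a regular path to a master equation.
We now prove that every regular path satisfies
\begin{equation}
\fl |u|\le 3/2\quad\mbox{on } [0,t^{*}],\qquad \|y-1\|^{2}\le 2n^{-4}\quad\mbox{for } t_{0}\le t\le t^{*},\qquad t_{0}=M^{3}.\label{goal}
\end{equation}
By (\ref{rates}) and the table, on either side of the origin and up to factors $1+o(1)$,
\[
\fl k_{12}=4e^{12u},\quad k_{21}=4,\quad k_{23}=1,\quad k_{32}=e^{12u},\quad k_{0^{\pm}1^{\pm}}=ne^{\pm\beta_{*}m/4}.
\]
Up to factors between $c$ and $C$, the remaining rates are
\[
k_{1^{\pm}0^{\pm}}=e^{-Kn(u+3)},\qquad k_{0^{\pm}0^{\mp}}=e^{Kn(u-7)}.
\]
The wells $1,2,3$ form a clock.
A neuron tends to enter the well $0$ when the network is cold, and to change its sign from there when the network is hot.
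It must wait in the well in between, and a neuron of the correct sign leaves slightly faster than one of the wrong sign.
The delay makes this small difference decisive.

\medskip\noindent{\it The clock.}
Let $A^{\pm}$ be the masses of $0^{\pm}$, and put $A=A^{+}+A^{-}$.
Then $A(0)=0$ and $d\hat{A}/d\tau\le-n\hat{A}/2+Ce^{-Kn}$.
Using (\ref{shadow}) with $\tau_{1}=\max(0,\tau-2K-2)$, we find $A\le e^{-Kn}$ at all times.
Let $\pi_{j}$ be the total mass of $j^{+}$ and $j^{-}$.
Equation (\ref{moments}) gives $u=\pi_{3}-\pi_{1}+o(1)$, which proves the first part of (\ref{goal}).
By Gronwall's inequality, on intervals of fixed length $(\pi_{1},\pi_{3})$ follows within $o(1)$ the planar system
\begin{equation}
\fl \dot{\pi}_{1}=4(1-\pi_{1}-\pi_{3}-e^{12u}\pi_{1}),\quad \dot{\pi}_{3}=1-\pi_{1}-\pi_{3}-e^{12u}\pi_{3},\quad u=\pi_{3}-\pi_{1}.\label{clock}
\end{equation}
In particular, on such intervals,
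\begin{equation}
|u(\tau)-u(s)|\le C|\tau-s|+o(1).\label{lip}
\end{equation}

The system (\ref{clock}) preserves the triangle $\pi_{1},\pi_{3}\ge 0$, $\pi_{1}+\pi_{3}\le 1$.
A fixed point must have $\pi_{1}=\pi_{3}$, so the only one is $(1/3,1/3)$.
The Jacobian there has rows $(8,-20)$ and $(3,-6)$, with eigenvalues $1\pm\mathrm{i}\sqrt{11}$.
Hence the flow crosses a small ellipse around this point strictly outwards.
Let $\mathcal{C}$ be the triangle with the interior of this ellipse removed.
It is compact and forward invariant, and it contains the initial point $(0,0)$.

No forward orbit in $\mathcal{C}$ has nonincreasing $u$.
Otherwise $u$ would be constant on its limit set.
An orbit in that set would solve an irreducible master equation with constant rates, and would converge to a fixed point of (\ref{clock}) in $\mathcal{C}$.
By compactness there are absolute constants $L_{0}$ and $\theta\in(0,1]$ such that, along every orbit starting in $\mathcal{C}$, $u$ rises by at least $2\theta$ between two times in $[0,L_{0}]$.
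We now fix
\[
K=2(L_{0}+3)/\theta,\qquad L=5K+1+L_{0}.
\]
The image of $\mathcal{C}$ at time $L_{0}$ has positive distance from the ellipse.
By induction, the true path lies in $\mathcal{C}$ at all times $jL_{0}$, and its $u$ rises by at least $\theta$ within each window $[jL_{0},(j+1)L_{0}]$.
By (\ref{lip}), the pairs $s<\tau$ in the window with $u(\tau)-u(s)\ge\theta/2$ have area at least $c$.
Since $K\theta/2-L_{0}=3$, we obtain
\begin{equation}
\int_{jL_{0}}^{(j+1)L_{0}}d\tau\int_{jL_{0}}^{\tau}ds\;e^{Kn\{u(\tau)-u(s)\}-n(\tau-s)}\ge ce^{3n}.\label{rise}
\end{equation}

\medskip\noindent{\it Proofreading.}
Let $W$ be the mass of the four negative basins, that is, the fraction of wrong signs.
Then $m=1-2W+o(1)$ and $W(0)\le(1-\varepsilon)/2$.
The rate of sign changes is at most $Ce^{-5Kn}$, so $W$ varies by at most $e^{-Kn}$ over a slow time $L$.
Put $W_{j}=W(jL_{0})$.
We claim that
\begin{equation}
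\fl jL_{0}\ge 5K+1,\quad n^{-5}\le W_{j}\le\frac{1}{2}-\frac{\varepsilon}{3}\quad\Longrightarrow\quad W_{j+1}\le W_{j}-e^{-10Kn}.\label{descent}
\end{equation}

Start $\hat{p}$ at $\tau_{1}=jL_{0}-5K-1$, and put $\tau_{2}=\tau_{1}+1$.
On $[\tau_{1},\tau_{1}+L]$ we have $m\ge\varepsilon/2$.
With $\kappa=\beta_{*}\varepsilon/10$, the total exit rate is therefore at least $(1+\kappa)n$ from $0^{+}$ and at most $n$ from $0^{-}$.
A chain started in any negative well is in $1^{-}$ with probability at least $c$ at each time in $[\tau_{2},\tau_{1}+L]$.
Indeed, it leaves $0^{-}$ for $1^{-}$ at rate at least $n/2$, the clock rates lie between $c$ and $C$, and all other rates are $o(1)$.
Hence $\hat{p}_{1^{-}}\ge cn^{-5}$ on this interval.
Since $u\le 2$ implies $e^{Kn(u-7)}\le e^{-Kn(u+3)}$, we have there
\begin{eqnarray}
d\hat{A}^{+}/d\tau\le-(1+\kappa)n\hat{A}^{+}+Ce^{-Kn(u+3)},\nonumber\\
d\hat{A}^{-}/d\tau\ge-n\hat{A}^{-}+cn^{-5}e^{-Kn(u+3)},\nonumber\\
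d\hat{W}/d\tau\le e^{Kn(u-7)}(C\hat{A}^{+}-c\hat{A}^{-}).\nonumber
\end{eqnarray}
For $\delta\ge 0$ put
\[
S_{\delta}(\tau)=\int_{\tau_{2}}^{\tau}e^{Kn\{u(\tau)-u(s)\}-(1+\delta)n(\tau-s)}\,ds.
\]
We integrate the first two inequalities from $\tau_{2}$ and insert them in the third.
For $\tau\ge jL_{0}=\tau_{2}+5K$, the initial value $\hat{A}^{+}(\tau_{2})\le 1$ contributes at most $Ce^{-10Kn}$.
Thus
\[
e^{10Kn}\,d\hat{W}/d\tau\le C+CS_{\kappa}-cn^{-5}S_{0}.
\]
By (\ref{lip}) there is $s_{0}\in(0,1]$, independent of $n$, such that $K|u(\tau)-u(s)|\le 1$ for $|\tau-s|\le s_{0}$.
Splitting the integral at $\tau-s=s_{0}$ gives
\[
S_{\kappa}\le e^{n}+e^{-\kappa s_{0}n}S_{0}.
\]
For large $n$ the last term is absorbed by $cn^{-5}S_{0}$.
Integrating over the window and using (\ref{rise}) and (\ref{shadow}), we find
\[
W_{j+1}-W_{j}\le e^{-10Kn}(Ce^{n}-cn^{-5}e^{3n})+O^{*}(M^{-1/2}).
\]
This proves (\ref{descent}).

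At the first $j$ with $jL_{0}\ge 5K+1$ we have $W_{j}\le 1/2-\varepsilon/3$.
By (\ref{descent}), $W_{j}$ falls below $n^{-5}$ within $e^{10Kn}$ further windows, and afterwards it never exceeds $n^{-5}+e^{-Kn}$.
By (\ref{slow}), this takes real time $M^{2}e^{O(n)}\le t_{0}$.
Thus $W\le 2n^{-5}$ for $t\ge t_{0}$, and (\ref{moments}) gives
\[
\|y-1\|^{2}=\sum_{a}(a-1)^{2}p_{a}+O^{*}(M^{-1})\le n^{-4}+5W+A+O^{*}(M^{-1}).
\]
This completes the proof of (\ref{goal}).

\section{Crosstalk noise and storage capacity}
It remains to show that paths are regular for an exponentially long time when $p\le\alpha_{0}N$.
We fix $n$ so large that all the estimates hold and $2n^{-2}\le\varepsilon$, and we put $\eta=e^{-n^{4}}$.
In this section an event is called {\it likely} if, for $\alpha_{0}$ small enough and $N$ large, its complement has probability at most $e^{-c'N}$.
Here $c'>0$ and $\alpha_{0}\le\eta$ may depend on $n$.
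We use repeatedly that a continuous martingale starting at zero, with quadratic variation at most a constant times $1/N$, is likely to stay below any fixed positive level in modulus.

Let $t^{*}$ be the smallest of three times: $e^{c_{0}N}$, the first time at which $|u|=2$, and the first time $t\ge t_{0}$ at which $\|y-1\|\ge 2n^{-2}$.
We bound $\|g-\tilde{g}\|$ separately after and before $t_{0}$.

\medskip\noindent{\it After $t_{0}$.}
For $v\in\mathbb{R}^{p}$ write $(\Xi v)_{i}=\sum_{\mu}\xi_{i}^{\mu}v_{\mu}$.
It is likely that
\begin{equation}
\|Q\|\le 1+\eta,\qquad \sup_{|v|\le 3n^{-2}}\big\|(|\Xi v|-n^{-1/5})_{+}\big\|\le e^{-n^{7/2}},\label{patterns}
\end{equation}
where the modulus and positive part are taken componentwise.
For the first inequality we use the bound $\|Q\|^{1/2}\le 1+C\sqrt{\alpha}+s$, which fails with probability at most $2e^{-cs^{2}N}$, with absolute constants (theorem 5.39 of \cite{Vershynin}).
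This also supplies the probability stated in (ii).

For the second, fix $v$.
Hoeffding's inequality bounds the probability of $|(\Xi v)_{i}|>s$ by $2e^{-s^{2}n^{4}/18}$.
The variables $(|(\Xi v)_{i}|-n^{-1/5})_{+}^{2}$ are thus independent and subexponential, with mean at most $e^{-n^{18/5}/18}$.
By Bernstein's inequality, their average exceeds this by $\eta$ with probability at most $e^{-c'N}$, where $c'$ does not depend on $v$ or $p$.
An $\eta$-net of the ball needs at most $(3/\eta)^{p}$ points, so a union bound applies when $\alpha_{0}$ is small.
The norm in (\ref{patterns}) is $\|Q\|^{1/2}$-Lipschitz in $v$, which extends the estimate to the whole ball.

Now take $v=(0,m^{2},\ldots,m^{p})$, the vector of overlaps with the other patterns.
Then $g_{i}-m=\xi_{i}^{1}(\Xi v)_{i}-\alpha y_{i}$.
For $t_{0}\le t<t^{*}$,
\[
|v|^{2}\le(1+\eta)q-(m^{1})^{2}\le\|y-1\|^{2}+2\eta\le 9n^{-4}.
\]
Hence (\ref{patterns}) gives
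\begin{equation}
\|g-\tilde{g}\|\le e^{-n^{7/2}}+2\eta\qquad(t_{0}\le t<t^{*}).\label{late}
\end{equation}

\medskip\noindent{\it Before $t_{0}$.}
Here constants may depend on $n$.
Let $J^{1}$ be the Hebb matrix of the first pattern alone.
Let $\bar{x}$ solve (\ref{sde}) with $J^{1}$ in place of $J$, with the same cue and the same Brownian motions.
It is independent of $\xi^{2},\ldots,\xi^{p}$.
The drift of $\|\bar{x}\|^{2}$ is at most $C(1+\|\bar{x}\|^{2})$.
Stopping at a large constant level $B$ and using the martingale bound and Gronwall's inequality, we see that $\|\bar{x}\|^{2}\le B$ on $[0,t_{0}]$ is likely.

Condition on such a path $\bar{x}$.
At each time its overlaps $\bar{m}^{\mu}$, $\mu\ge 2$, are independent and sub-Gaussian, with $\E\exp\{N(\bar{m}^{\mu})^{2}/(4B)\}\le\sqrt{2}$.
Jensen's inequality in the time variable gives
\[
\E\exp\Big\{\frac{N}{4Bt_{0}}\int_{0}^{t_{0}}\sum_{\mu\ge 2}(\bar{m}^{\mu})^{2}\,dt\Big\}\le 2^{p/2}.
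\]
When $\|Q\|\le 2$, we also have $\|(J-J^{1})\bar{x}\|^{2}\le 4\sum_{\mu\ge 2}(\bar{m}^{\mu})^{2}+2\alpha^{2}B$.
For any fixed $\eta'>0$, it is therefore likely that $\int_{0}^{t_{0}}\|(J-J^{1})\bar{x}\|^{2}dt\le\eta'$.

The function $\phi'$ is Lipschitz, and $\sqrt{2T_{i}}$ is $(2\tilde{D})^{1/2}$-Lipschitz in $x$ for the norm $\|\cdot\|$.
Ito's formula gives
\[
d\|x-\bar{x}\|^{2}\le\{C\|x-\bar{x}\|^{2}+\|(J-J^{1})\bar{x}\|^{2}\}\,dt+d\mathcal{M}.
\]
Until $\|x-\bar{x}\|$ reaches $1$, the martingale $\mathcal{M}$ has quadratic variation at most $C/N$ on $[0,t_{0}]$.
For small $\eta'$ it is thus likely that $\|x-\bar{x}\|^{2}\le 2\eta'e^{Ct_{0}}$ on $[0,t_{0}]$.
Moreover
\[
\|g-\tilde{g}\|\le\|g-m\|\le\|(J-J^{1})\bar{x}\|+3\|x-\bar{x}\|+\|x\|/N.
\]
Choosing $\eta'$ and then $\alpha_{0}$ small enough, we conclude that it is likely that
\begin{equation}
\int_{0}^{t_{0}}\|g-\tilde{g}\|\,dt\le\eta.\label{early}
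\end{equation}

\medskip\noindent{\it End of the proof.}
Ito's formula applies to each $f\in\mathcal{F}$, since $f'$ is Lipschitz and the noise is nondegenerate.
It expresses $\mathcal{E}_{f}(s,t)$ as a martingale increment plus
\[
\int_{s}^{t}\frac{1}{N}\sum_{i}\big\{(g_{i}-\tilde{g}_{i})f'(y_{i})+(T_{i}-T)f''(y_{i})\big\}\,dt'.
\]
Up to $t^{*}$ we have $q\le 2$.
By (\ref{fbound}), the first part of the integrand is at most $e^{Cn^{3}}\|g-\tilde{g}\|$ in modulus, with $C$ independent of $n$.
By (\ref{late}) and (\ref{early}), it contributes at most $\frac{1}{3}e^{-n^{3}}(1+t-s)$.
Since $T-T_{i}=\tilde{D}y_{i}^{2}/N$, the second part obeys the same bound for large $N$.
On each unit time interval the martingale stopped at $t^{*}$ has quadratic variation of order $1/N$, so its oscillation is likely to be at most $e^{-n^{3}}/6$.
If $c_{0}$ is small enough, a union bound covers all $f\in\mathcal{F}$ and all unit intervals up to $e^{c_{0}N}$.

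Thus, with probability at least $1-e^{-c_{0}N}$, the path is regular on $[0,t^{*}]$.
By (\ref{goal}), neither the condition on $u$ nor that on $\|y-1\|$ can then have stopped it.
Hence $t^{*}=e^{c_{0}N}$, and (\ref{goal}) gives (\ref{recall}).
The theorem is proved.

\section{Concluding remarks}
We have shown that white synaptic noise can create a positive storage capacity in an analog Hebbian network that has no retrieval phase at any temperature.
This is possible for every $D,\tilde{D}>0$, including the range $\tilde{D}\ge 1$ in which the order parameter equations exclude retrieval for all even potentials.

The step of the effective temperature argument that fails is the assumption that $q$ settles to a constant.
In our network the temperature stays within $O(n^{-2})$ of a fixed value, so the assumption is almost satisfied.
The wells, however, have depths of order $n^{3}$, and this small oscillation changes their weights by factors exponential in $n$.
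A nearly constant mean square activity is therefore not enough to justify the Gibbs description.

The result is an existence theorem.
The potential is tuned to the noise intensities, and the proof gives a very small $\alpha_{0}$ and a very large $t_{0}$, although neither depends on $N$.
We have not determined the invariant measure of the network, and we make no claim that the TAP theory fails for the quartic potential of \cite{IS}.
It remains open which potentials force $q$ to converge, and how large a capacity synaptic noise can induce.

\end{document}
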